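\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Bin}{Bin}

\title{Conditional Independence Tests from a Vanishing Random Fraction\\ of a Sufficient Embedding with a Dense Linear Readout}
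\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Embedded conditional independence tests replace a conditioning text $Z$ by a feature representation, and their type I error (T1E) guarantee rests on that representation being sufficient.
We show that it is enough for the population from which the features are drawn to be sufficient, in a linear sense.
Let $X$ and $Y$ be bounded, and let the $p$ standardized coordinates of the embedding be a random sample from an unknown dictionary. Suppose that $\E[Y\mid Z]$ is an average of the dictionary with coefficients bounded by a known $R\ge1$.
We construct a linear combination of the observed coordinates whose error is nearly uncorrelated with any given $X$, even if the error is large.
For large $p$, it estimates the average conditional covariance given the text, and the amount of signal that the embedding misses, with error $O\bigl(R\log\log p/\sqrt{p\log p}+\sqrt{p\log p/n}\bigr)$ from $n$ texts. It also gives a test with finite-sample T1E control.
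Nothing is assumed about the correlations between coordinates or about $\E[X\mid Z]$.
For the covariance and $R\le\sqrt{p\log p}$, the first term is optimal among procedures based on the embedded sample, up to the factor $\log\log p$.
In particular, consider a dictionary of known size $N$ with coefficients of order $N^{-1/2}$, and $n\gg N\log N$. Then $N/(\log N)^{1-o(1)}$ random coordinates are necessary and sufficient to detect a fixed conditional covariance, although they may retain only a vanishing share of the signal.
\end{abstract}

\section{Introduction}\label{sec:intro}

A conditional independence test (CIT) decides whether two variables $X$ and $Y$ remain associated once a third variable $Z$ is known. Its null hypothesis is $H_0:X\indep Y\mid Z$. We want the probability of a false rejection, the type I error (T1E), to stay below a nominal level, and we want power against relevant alternatives. Some assumption is needed to have both \citep{shah2020}.

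When $Z$ is a text, the assumption is usually placed on an embedding. \citet{simnacher2026} ask whether the output $X$ of a large language model reveals an attribute $Y$ beyond the source text $Z$. Their embedded CITs (eCITs) condition on a representation of $Z$. The null hypothesis transfers to the representation if it is sufficient, for instance if it determines $\E[Y\mid Z]$ and conditional mean independence is tested. They regard exact sufficiency as implausible and name it as their main open challenge. They also ask for a diagnostic of the relevant information that an embedding leaves in the text. In their application, they argue from the observation that the test statistic changes little when further embeddings are appended.

Existing answers to these questions are negative or conditional. \citet{thams2026} express the bias of an embedded test through the correlation between the parts of $\E[X\mid Z]$ and $\E[Y\mid Z]$ that the embedding misses. Their robust test needs a declared bound on the size of these parts. Its detection threshold is at least this bound, which the data can only limit from below. The related literature on omitted variables also works with sensitivity parameters \citep{oster2019,cinelli2020}. It includes the proposal of \citet{altonji2005} to regard the observed controls as a random subset of many controls, none of which dominates. In the theory of random features, $p$ coordinates approximate a regression function with coefficient bound $R$ to within order $R/\sqrt p$ \citep{rahimi2008,bach2017}. No combination of them does better in the worst case.

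We show that this approximation barrier is not the barrier for testing. We model the embedding as a random sample of coordinates from an unobserved dictionary, in which the regression function $m$ of $Y$ is linear. A test does not need a fit $\hat m$ that is close to $m$. It only needs $\hat m-m$ to be nearly uncorrelated with $X$. We construct such a fit by deliberately overadjusting for the observed coordinates, so that they stand in for the unobserved ones.

We make four contributions, all for bounded $X$ and $Y$ under the model of Section~\ref{sec:model}.
First, we show that for the purpose of removing confounding, $p$ random coordinates are worth
\begin{equation}\label{eq:pstar}
p_*=\frac{p\log p}{(\log\log p)^2}
\end{equation}
coordinates, whatever their correlations (Theorem~\ref{thm:weak}).
Second, we obtain a test with a T1E guarantee on the level of the texts, and an estimator of the variation in $m$ that the embedding misses (Corollary~\ref{cor:test}). The latter is a diagnostic of the kind asked for by \citet{simnacher2026}.
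Third, we prove that no procedure based on the embedded sample can make $p$ coordinates worth more than order $p\log p$ (Theorem~\ref{thm:lower}).
Finally, we apply the results to a dictionary of known size $N$ with coefficients of order $N^{-1/2}$ (Section~\ref{sec:application}). For $n\gg N\log N$, the bias caused by the omitted coordinates can be estimated consistently from a random fraction $(\log N)^{-1+o(1)}$ of the dictionary.

The mathematically closest results concern unseen species. There, a sample of size $p$ permits extrapolation up to size $p\log p$ \citep{valiant2011,orlitsky2016,wu2019}. This corresponds to dictionaries in which any two coordinates are equal or orthogonal. Our lower bound adapts the moment matching argument of that literature \citep{raskhodnikova2009,wu2019}. Our upper bound shows that nearly the same extrapolation is possible under arbitrary correlations, where there are no species to count. Unbiased estimation of polynomials in a covariance operator is also used by \citet{kong2018} and \citet{chang2026}. In their settings all coordinates are observed and the observations are scarce. The iteration that we simulate is the accelerated gradient method of \citet{nesterov1983}, in the form of \citet{auslender2006}.

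\section{Conditional (In)dependence Given Randomly Sampled Coordinates}\label{sec:model}

Let $S=(X_i,Y_i,Z_i)_{i=1}^n$ be the sample. We condition on the texts $Z^n$ throughout, so they may be arbitrarily dependent. Given $Z^n$, the pairs $(X_i,Y_i)$ are independent and take values in $[-1,1]^2$. For example, $Y_i$ can be a class indicator, and $X_i$ can be a bounded score of the $i$th summary that was learned on separate data, as in the projected covariance measure \citep{lundborg2024}. The null hypothesis $H_0$ states that $X_i\indep Y_i\mid Z^n$ for all $i$.

From now on $X$ and $Y$ denote vectors in $\R^n$, which carries the inner product $\ip uv=n^{-1}\sum_iu_iv_i$ and the corresponding norm. We write
\[
m=\E[Y\mid Z^n],\qquad \varepsilon=Y-m,\qquad \tau=\frac1n\sum_{i=1}^n\Cov(X_i,Y_i\mid Z^n).
\]
Under $H_0$ we have $\tau=0$. Like \citet{shah2020}, we target alternatives with $\tau\ne0$.

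A \emph{dictionary} is a measurable family $(\phi_\omega)_{\omega\in\Omega}$ of real functions of a text, together with a probability measure $\mu$ on $\Omega$. We call $\phi_\omega$ a coordinate and identify it with the vector $(\phi_\omega(Z_i))_{i\le n}$. Coordinates are standardized so that $\|\phi_\omega\|\le1$. We also allow a known subspace $\V\subseteq\R^n$ of dimension at most $p$, determined by $Z^n$. It can hold an intercept or a fixed embedding.

\begin{assumption}[Random coordinates]\label{ass:random}
The embedding consists of $\phi_{\omega_1},\dots,\phi_{\omega_p}$, where $\omega_1,\dots,\omega_p$ are i.i.d.\ from $\mu$ and independent of $S$.
\end{assumption}

\begin{assumption}[The dictionary is linearly mean sufficient]\label{ass:suff}
For a known $R\ge1$, there are $m_0\in\V$ and a measurable $\beta:\Omega\to[-R,R]$ with
$m=m_0+\int\beta(\omega)\phi_\omega\,\mu(d\omega)$.
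\end{assumption}

The \emph{embedded sample} consists of $X$, $Y$, $\V$ and the $p$ vectors $\phi_{\omega_j}$. The measure $\mu$ and the remaining coordinates are not available. Assumption~\ref{ass:random} is exact for random feature maps, and it is a modeling assumption for the units of a trained network. Assumption~\ref{ass:suff} is the function class of \citet{rahimi2008}.

Let $P$ be the orthogonal projection onto the span of $\V$ and the embedding. We measure the information left in the text by
\[
\Delta=\|m-Pm\|^2\in[0,1].
\]
The bound $R$ may grow with $p$, and the assumptions then allow $\Delta$ to be large. This is most easily seen in the following finite version of the model.

\begin{assumption}[Finite dictionary]\label{ass:finite}
The dictionary is $\phi_1,\dots,\phi_N$ with $N$ known. The embedding consists of $p$ of these coordinates, sampled uniformly without replacement and independently of $S$. For a known $B$, we have $m=m_0+\sum_{j=1}^Nb_j\phi_j$ with $m_0\in\V$ and $|b_j|\le B/\sqrt N$.
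\end{assumption}

\begin{remark}\label{rem:reduction}
Assumption~\ref{ass:finite} reduces to Assumptions~\ref{ass:random} and~\ref{ass:suff} with $\mu$ uniform, $\beta(j)=Nb_j$ and $R=B\sqrt N$, provided $R\ge1$. Draw $p$ auxiliary labels i.i.d.\ uniformly from $\{1,\dots,N\}$. Assign the sampled coordinates, in their random order, to the distinct labels in order of first appearance. The resulting sequence is an i.i.d.\ sample from the dictionary.
\end{remark}

\begin{example}\label{ex:stable}
Split the rows into $N$ groups $I_1,\dots,I_N$ of equal size, and let each text contain a sign $s_i$. Put
\[
\phi_j(Z_i)=\sqrt N\,s_i\mathbf 1\{i\in I_j\},\qquad X_i=s_i,\qquad m_i=s_i/2,\qquad \V=\{0\}.
\]
Then $H_0$ holds, and Assumption~\ref{ass:finite} holds with $B=1/2$. The residual covariance used by a linear eCIT has expectation
\[
\E\ip X{Y-PY}=\tfrac12(1-p/N),\qquad\text{and}\qquad \Delta=\tfrac14(1-p/N).
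\]
For $p=o(N)$, the embedding retains a vanishing share of the signal. The residual covariance is then close to $1/2$, is entirely spurious, and hardly changes when $p$ is doubled. Stability of the statistic is therefore no evidence of sufficiency, even for random coordinates.
\end{example}

\section{Extrapolated Embedded Conditional Independence Tests}\label{sec:theory}

We construct the fit $\hat m$ in Subsection~\ref{subsec:weak}. We derive the test and the diagnostic in Subsection~\ref{subsec:test} and give the lower bound in Subsection~\ref{subsec:lower}. The proofs are collected in Appendix~\ref{app:proofs}.

\subsection{Weak Approximation of the Regression Function}\label{subsec:weak}

Define $\Phi:L^2(\mu)\to\R^n$ by $\Phi c=\int c(\omega)\phi_\omega\,\mu(d\omega)$. Its adjoint is given by $(\Phi^*x)(\omega)=\ip{\phi_\omega}x$. The operator $K=\Phi\Phi^*$ satisfies $\ip x{Kx}=\int\ip{\phi_\omega}x^2\mu(d\omega)$ and $\tr K\le1$.

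We first describe a subroutine. It takes a vector $y$, the bound $R$, a number $\Lambda>0$ meant to bound $\|K\|$, and positive integers $\ell,q,M$ with $M$ odd. It simulates $\ell$ accelerated gradient steps for the regression of $y$ on the whole dictionary. Put
\begin{gather*}
a_t=\frac t{2\Lambda},\qquad A_t=\sum_{r\le t}a_r=\frac{t(t+1)}{4\Lambda},\qquad \theta_t=\frac{a_t}{A_t},\qquad \lambda=\frac1{A_\ell},\\
\Gamma=\ell^2\Bigl(1+\frac3{\sqrt{q\Lambda}}\Bigr),\qquad \nu_t=R\,\Gamma^{t-1}.
\end{gather*}
A \emph{fold} is a list of $q$ draws from $\mu$ that have not been used before. Given bounded \emph{corrections} $d_1,d_2,\ldots:\Omega\to\R$, a \emph{run} on folds $F_1,F_2,\dots$ starts from the function $\gamma_0=0$ and the vectors $v_0=g_0=0$. It computes
\begin{equation}\label{eq:run}
\begin{aligned}
u_t&=(1-\theta_t)g_{t-1}+\theta_tv_{t-1},\\
\zeta_t(\omega)&=\gamma_{t-1}(\omega)+a_t\ip{\phi_\omega}{y-u_t},&\qquad \gamma_t&=\zeta_t-d_t,\\
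v_t&=\frac1q\sum_{\omega\in F_t}\gamma_t(\omega)\phi_\omega,&\qquad g_t&=(1-\theta_t)g_{t-1}+\theta_tv_t.
\end{aligned}
\end{equation}
The function $\zeta_t$ involves only $F_1,\dots,F_{t-1}$ and $d_1,\dots,d_{t-1}$. We can therefore determine the corrections in stages $t=1,\dots,\ell$. In stage $t$ we compute $\zeta_t$ in $M$ runs on new folds, take the pointwise median $\hat\zeta_t$, and set
\begin{equation}\label{eq:corr}
d_t=\sign(\hat\zeta_t)\,\bigl(|\hat\zeta_t|-R-2\nu_t\bigr)_+ .
\end{equation}
The output $g$ is the vector $g_\ell$ of one final run on new folds. In total, at most $qM\ell^2$ draws are used. Functions on $\Omega$ are evaluated only at these draws, so $g$ is computable from $y$ and the observed coordinates.

Since $F_t$ is independent of $\gamma_t$, the vector $v_t$ is unbiased for $\Phi\gamma_t$. The expectation of a run therefore follows the gradient method on the whole dictionary. The noise grows geometrically in $t$, but it starts small in every fixed direction, which leaves room for almost $\log p$ steps.

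The obstacle is that a rare coordinate may be strongly correlated with the current residual. It then receives a very large coefficient, and the result depends on whether it is drawn. Truncating $\zeta_t$ would prevent this, but it would make the run nonlinear in its own noise and destroy unbiasedness. The corrections instead truncate the \emph{expectation} of $\zeta_t$, using independent runs to estimate the amount to subtract.

\begin{proposition}[Bias and noise of the subroutine]\label{prop:core}
Suppose that $\|K\|\le\Lambda$ and that $y=\Phi\beta+e$ for a fixed vector $e$ and $|\beta|\le R$. There is an event $E$ with $\PP(E^c)\le qM\ell^3\exp(-M/8)$ such that, for every fixed $x$ with $\|x\|\le1$,
\[
\E\bigl[\mathbf 1_E\ip x{g-\Phi\beta}^2\bigr]\le4\lambda R^2+\lambda^2R^2\Gamma^{2\ell}+8\ip e{K(K+\lambda I)^{-1}e}.
\]
\end{proposition}

A general dictionary can have $\|K\|$ of order one, so we first remove its dominant directions. Let $Q$ be the orthogonal projection onto the orthogonal complement of $\V$ and the first $\lceil p/2\rceil$ coordinates. Apply the subroutine to $y=QY$ and the dictionary $(Q\phi_\omega)$, using the remaining coordinates and
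\begin{equation}\label{eq:params}
\Lambda=\frac{60\log p}p,\qquad \ell=\Bigl\lfloor\frac{\log p}{8\log\log p}\Bigr\rfloor,\qquad q=\Bigl\lfloor\frac p{2M\ell^2}\Bigr\rfloor,
\end{equation}
where $M$ is the smallest odd integer with $M\ge24\log p$. The \emph{extrapolated fit} is
\[
\hat m=(I-Q)Y+g .
\]
It lies in the span of $\V$ and the embedding, and it does not use $X$.

\begin{theorem}[Weak approximation]\label{thm:weak}
There are absolute constants $C$ and $p_0$ such that the following holds under Assumptions~\ref{ass:random} and~\ref{ass:suff} for $p\ge p_0$. For every vector $x$ that is a function of $S$ and satisfies $\|x\|\le1$,
\[
\E\min\bigl\{1,\ip x{\hat m-m}^2\bigr\}\le C\rho^2,\qquad\text{where}\quad \rho^2=\frac{R^2}{p_*}+\frac{p_*}n
\]
and $p_*$ is defined in \eqref{eq:pstar}.
\end{theorem}

The corresponding statement for $\|\hat m-m\|$ is false for every fit in this span. In Example~\ref{ex:stable} with $N=2p$, every such fit has squared distance at least $1/8$ from $m$, whereas $R^2/p_*\to0$.

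\subsection{Type I Error Control and the Information Left in the Text}\label{subsec:test}

We define
\begin{equation}\label{eq:estimators}
\hat\tau=\ip X{Y-\hat m},\qquad \hat\Delta=\|Y-PY\|^2-\ip Y{Y-\hat m},
\end{equation}
truncated to $[-1,1]$ and $[0,1]$, respectively.

\begin{corollary}[Validity, power and diagnostic]\label{cor:test}
Under the conditions of Theorem~\ref{thm:weak}, there is an absolute constant $C_1$ with
\[
\E(\hat\tau-\tau)^2\le C_1^2\rho^2\qquad\text{and}\qquad \E(\hat\Delta-\Delta)^2\le C_1^2\rho^2 .
\]
For $\alpha,\delta\in(0,1)$, the test that rejects when $|\hat\tau|\ge C_1\rho/\sqrt\alpha$ has T1E at most $\alpha$ for $H_0$. Its power is at least $1-\delta$ whenever $|\tau|\ge C_1\rho\,(\alpha^{-1/2}+\delta^{-1/2})$.
\end{corollary}

The test is valid for the hypothesis on the texts, and $X$ may depend on $Z$ in any way. The tolerance $\rho$ is not a bound on the insufficiency of the embedding. It can tend to zero while $\Delta$ stays bounded away from zero.

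\subsection{Limits of Extrapolation}\label{subsec:lower}

We call a choice of texts, dictionary and conditional law of $(X,Y)$ a \emph{model}.

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c>0$ and $N_0$ and a sequence $\delta_N\to0$ with the following property. Let $B>0$, $n\ge N\ge N_0$ and $p\le N/(100\log N)$. Then there are two finite families $\mathcal M_0$ and $\mathcal M_1$ of models satisfying Assumption~\ref{ass:finite}, with $\V=\{0\}$ and $X_i,Y_i\in\{-1,1\}$, such that:
\begin{enumerate}
\item[(i)] $H_0$ holds in $\mathcal M_0$, and $\tau\ge c\min(B,1)$ in $\mathcal M_1$;
\item[(ii)] every value of $\Delta$ in $\mathcal M_0$ exceeds every value in $\mathcal M_1$ by at least $c\min(B,1)^2$;
\item[(iii)] every randomized test based on the embedded sample that has T1E at most $\alpha$ on $\mathcal M_0$ has power at most $\alpha+\delta_N$ against some member of $\mathcal M_1$.
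\end{enumerate}
\end{theorem}

To compare this with Corollary~\ref{cor:test}, take $N=\lceil200p\log p\rceil$ and $B=R/\sqrt N$, and use Remark~\ref{rem:reduction}. For large $p$ and any $n\ge N$, no test that is valid under Assumptions~\ref{ass:random} and~\ref{ass:suff} reliably detects all alternatives with $\tau\ge c'\min\{1,R/\sqrt{p\log p}\}$, where $c'>0$ is absolute. Hence, for $R\le\sqrt{p\log p}$ and $n\ge\max\{N,p_*^2/R^2\}$, the smallest detectable $|\tau|$ lies between constant multiples of
\[
\frac R{\sqrt{p\log p}}\qquad\text{and}\qquad\frac{R\log\log p}{\sqrt{p\log p}} .
\]

\section{Application to Finite Dictionaries}\label{sec:application}

We now return to Assumption~\ref{ass:finite} and let $N\to\infty$ with $B$ fixed. We call a sequence of tests \emph{uniformly consistent} if its T1E tends to zero and, for every $\eta>0$, its power against $|\tau|\ge\eta$ tends to one, both uniformly over all models.

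\begin{corollary}[A vanishing fraction of the coordinates suffices]\label{cor:finite}
Let Assumption~\ref{ass:finite} hold with fixed $B>0$, and let $n/(N\log N)\to\infty$. If
\[
\frac pN\cdot\frac{\log N}{(\log\log N)^2}\to\infty,
\]
then $\hat\tau-\tau$ and $\hat\Delta-\Delta$ tend to zero in mean square, uniformly over all models, and a uniformly consistent test exists. If $p\le N/(100\log N)$, then no uniformly consistent test, and no uniformly consistent estimator of $\tau$ or $\Delta$, can be based on the embedded sample.
\end{corollary}

In Example~\ref{ex:stable} with $p\approx N/\sqrt{\log N}$ and $n\gg N\log N$, the residual covariance of the eCIT tends to $1/2$. From the same embedded sample we obtain $\hat\tau\to0$ and $\hat\Delta\to1/4$.

The corollary does not require $Z$ to be a text. Let $Z$ be a list of $N$ confounders of which a random subset was recorded, in the spirit of \citet{altonji2005}. Then $\ip X{Y-PY}-\hat\tau$ consistently estimates the omitted variable bias of the residual covariance. No sensitivity parameter has to be chosen, and the recorded and omitted confounders may be arbitrarily correlated.

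When the correlations are limited, a polynomially small fraction suffices for any fixed accuracy.

\begin{corollary}[Dictionaries with bounded spectrum]\label{cor:spectrum}
Let Assumption~\ref{ass:finite} hold with fixed $B>0$, and let $n/N\to\infty$. Suppose that after projecting out $\V$, the Gram matrix of the $N$ coordinates has largest eigenvalue at most a known constant $D$. Fix an integer $\ell\ge1$, and let $p\ge N^{1-1/(2\ell)}$. Then $\tau$ has an estimator with root mean squared error at most $4B\sqrt D/\ell+o(1)$, uniformly over all such models.
\end{corollary}

\begin{remark}[Small coefficients and linearity cannot be dropped]\label{rem:needed}
Let the $s_i$ be independent fair signs contained in the texts, and let $Y_i\in\{-1,1\}$ have conditional mean $X_i/2$ given $X_i$ and $Z^n$. Compare the null $X_i=s_i$ with the alternative in which $X_i$ is a fair sign independent of the texts, so that $\tau=1/2$.

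Suppose first that only $\sum_jb_j^2$ is bounded. Take $\phi_1=s$ under the null, and let all other coordinates in both models be zero. The two laws of the embedded sample are then within $p/N$ in total variation.

Suppose next that $m$ may be any function of the dictionary. Let the $N$ coordinates of each text be independent fair signs with product $s_i$. The two laws are then equal for every $p<N$.
\end{remark}

\section{Conclusion}

An embedding need not be even approximately sufficient for a valid and consistent test given the text to exist. It is enough that its coordinates are sampled at random from a dictionary in which the regression of $Y$ is linear with bounded coefficients, and that $R^2\ll p_*\ll n$. The information left in the text is then estimable as well. Extrapolation beyond order $p\log p$ coordinates is impossible.

The results have four limitations. The upper and lower bounds differ by a factor $\log\log p$, and we do not know which is tight. The constants in \eqref{eq:params} were chosen for short proofs and make $p_0$ far larger than current embedding dimensions, so a practical version remains to be developed. Random sampling of coordinates is an assumption about the embedding, and it does not describe truncation to leading coordinates. Finally, the readout is linear, and logistic readouts are not covered.

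\appendix
\section{Proofs}\label{app:proofs}

Norms and inner products of functions on $\Omega$ are those of $L^2(\mu)$. We write $u\otimes u$ for the operator $x\mapsto\ip uxu$.

\subsection{The Subroutine}

The first lemma is the standard estimate for the accelerated gradient method \citep{auslender2006}. We use it with the projection step replaced by a sign condition, and we add a perturbation $e$.

\begin{lemma}\label{lem:accel}
Let $\|K\|\le\Lambda$ and $y=\Phi\beta+e$ with $\|\beta\|\le R$. Let $\bar\gamma_0=0$, $\bar g_0=0$, and for $t\le\ell$ let
\begin{equation}\label{eq:mean}
\begin{gathered}
\bar u_t=(1-\theta_t)\bar g_{t-1}+\theta_t\Phi\bar\gamma_{t-1},\qquad
\bar\gamma_t=\bar\gamma_{t-1}+a_t\Phi^*(y-\bar u_t)-d_t,\\
\bar g_t=(1-\theta_t)\bar g_{t-1}+\theta_t\Phi\bar\gamma_t .
\end{gathered}
\end{equation}
If $\ip{d_t}{\bar\gamma_t-\beta}\ge0$ for all $t\le\ell$, then
$\|\bar g_\ell-\Phi\beta\|^2\le4\lambda R^2+8\mathcal E$, where $\mathcal E=\ip e{K(K+\lambda I)^{-1}e}$.
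\end{lemma}

\begin{proof}
\emph{Step 1: the potential inequality.}
Let $L(g)=\frac12\|y-g\|^2$, and let $L_t(g)=L(\bar u_t)+\ip{\bar u_t-y}{g-\bar u_t}$. The function $L_t$ is affine, and $L(g)=L_t(g)+\frac12\|g-\bar u_t\|^2$. By \eqref{eq:mean},
\[
A_t\bar g_t=A_{t-1}\bar g_{t-1}+a_t\Phi\bar\gamma_t,\qquad \bar g_t-\bar u_t=\theta_t\Phi(\bar\gamma_t-\bar\gamma_{t-1}).
\]
Moreover $A_t\theta_t^2\|\Phi\|^2\le\Lambda a_t^2/A_t\le1$. Therefore
\[
A_tL(\bar g_t)\le A_{t-1}L(\bar g_{t-1})+a_tL_t(\Phi\bar\gamma_t)+\tfrac12\|\bar\gamma_t-\bar\gamma_{t-1}\|^2 .
\]
Since $a_t\Phi^*(\bar u_t-y)=\bar\gamma_{t-1}-\bar\gamma_t-d_t$, the sign condition gives
\begin{align*}
a_tL_t(\Phi\bar\gamma_t)
&=a_tL_t(\Phi\beta)+\ip{\bar\gamma_{t-1}-\bar\gamma_t-d_t}{\bar\gamma_t-\beta}\\
&\le a_tL(\Phi\beta)+\tfrac12\|\bar\gamma_{t-1}-\beta\|^2-\tfrac12\|\bar\gamma_t-\beta\|^2-\tfrac12\|\bar\gamma_t-\bar\gamma_{t-1}\|^2 .
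\end{align*}
Combining these bounds and summing, we obtain for every $t\le\ell$
\begin{equation}\label{eq:potential}
A_t\bigl\{L(\bar g_t)-L(\Phi\beta)\bigr\}+\tfrac12\|\bar\gamma_t-\beta\|^2\le\tfrac12R^2 .
\end{equation}

\emph{Step 2: the perturbation.}
Let $T=\max_{1\le t\le\ell}\|\bar\gamma_t-\beta\|$. We have $\bar g_t-\Phi\beta=\Phi c_t$ with $c_t=A_t^{-1}\sum_{r\le t}a_r(\bar\gamma_r-\beta)$, so $\|c_t\|\le T$. Because $\Phi(\Phi^*\Phi+\lambda I)^{-1}\Phi^*=K(K+\lambda I)^{-1}$, the Cauchy--Schwarz inequality yields
\[
\ip e{\Phi c_t}\le\mathcal E^{1/2}\bigl(\|\Phi c_t\|^2+\lambda\|c_t\|^2\bigr)^{1/2}\le\mathcal E+\tfrac14\|\Phi c_t\|^2+\tfrac14\lambda T^2 .
\]
Now $L(\bar g_t)-L(\Phi\beta)=\frac12\|\Phi c_t\|^2-\ip e{\Phi c_t}$ and $A_t\le1/\lambda$. Hence \eqref{eq:potential} implies
\[
\tfrac14A_t\|\Phi c_t\|^2+\tfrac12\|\bar\gamma_t-\beta\|^2\le\tfrac12R^2+\mathcal E/\lambda+\tfrac14T^2 .
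\]
Maximizing over $t$ shows that $\frac14T^2\le\frac12R^2+\mathcal E/\lambda$. Inserting this at $t=\ell$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
For fixed corrections, let a bar denote the expectation over the folds of a new run, and let $\sd$ denote the corresponding standard deviation. All quantities in \eqref{eq:run} are bounded. Since $F_t$ is independent of $\gamma_t$, we have $\bar v_t=\Phi\bar\gamma_t$, so the expectations satisfy \eqref{eq:mean}. We also record that
\begin{equation}\label{eq:unroll}
\zeta_t(\omega)=\sum_{r\le t}a_r\ip{\phi_\omega}{y-u_r}-\sum_{r<t}d_r(\omega).
\end{equation}

We first analyze an \emph{idealized} subroutine on the same draws. In stage $t$, before applying \eqref{eq:corr}, it replaces $\hat\zeta_t(\omega)$ by $\bar\zeta_t(\omega)$ at every $\omega$ where the two differ by more than $2\nu_t$. Thus $|\hat\zeta_t-\bar\zeta_t|\le2\nu_t$ holds everywhere.

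\emph{Step 1: bounds for the idealized corrections.}
We show by induction on $t\le\ell$ that, for all $\omega$ and $x$,
\begin{enumerate}
\item[(a)] $\sd\zeta_t(\omega)\le\nu_t$;
\item[(b)] $|\bar\gamma_t(\omega)|\le5\nu_t$ and $d_t(\omega)\{\bar\gamma_t(\omega)-\beta(\omega)\}\ge0$;
\item[(c)] $\sd\ip x{v_t}\le\lambda\nu_{t+1}\|x\|$.
\end{enumerate}
Assume (c) for all indices below $t$. For $r\le t$, the vector $u_r$ is a fixed convex combination of $v_0,\dots,v_{r-1}$, and $\nu_t$ is increasing in $t$. Hence $\sd\ip x{u_r}\le\lambda\nu_t\|x\|$. Since $\sum_{r\le t}a_r\le1/\lambda$, we get
\begin{equation}\label{eq:sumsd}
\sd\Bigl(\sum_{r\le t}a_r\ip x{u_r}\Bigr)\le\nu_t\|x\|\qquad\text{for all }x.
\end{equation}
Taking $x=\phi_\omega$ and using \eqref{eq:unroll} gives (a).

For (b), fix $\omega$. If $|\hat\zeta_t|\le R+2\nu_t$, then $d_t=0$ and $|\bar\gamma_t|\le R+4\nu_t$. If $\hat\zeta_t>R+2\nu_t$, then $d_t>0$ and
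\[
\bar\gamma_t=\bar\zeta_t-\hat\zeta_t+R+2\nu_t\in[R,R+4\nu_t].
\]
In particular $\bar\gamma_t\ge\beta$. The remaining case is symmetric. As $R\le\nu_t$, this proves (b).

For (c), we decompose the variance by conditioning on $F_1,\dots,F_{t-1}$. The conditional mean of $\ip x{v_t}$ is $\ip x{\Phi\gamma_t}$. By \eqref{eq:unroll}, it equals a constant minus $\sum_{r\le t}a_r\ip{Kx}{u_r}$. By \eqref{eq:sumsd}, its standard deviation is at most $\Lambda\nu_t\|x\|$. By (a) and (b), the expected conditional variance is at most
\[
\frac1q\int\ip x{\phi_\omega}^2\,\E\bigl[\gamma_t(\omega)^2\bigr]\mu(d\omega)\le\frac{26\nu_t^2\Lambda\|x\|^2}q .
\]
Since $\Lambda=\lambda\ell(\ell+1)/4\le\lambda\ell^2/2$, we conclude that
\[
\sd\ip x{v_t}\le\Lambda\nu_t\Bigl(1+\frac6{\sqrt{q\Lambda}}\Bigr)\|x\|\le\lambda\Gamma\nu_t\|x\|,
\]
which is (c).

\emph{Step 2: error of the idealized output.}
Condition on the corrections, and let $\|x\|\le1$. By (b) and Lemma~\ref{lem:accel}, the squared bias of $\ip x{g_\ell}$ for $\ip x{\Phi\beta}$ is at most $4\lambda R^2+8\mathcal E$. The vector $g_\ell$ is a fixed convex combination of $v_1,\dots,v_\ell$. By (c), the variance is therefore at most $\lambda^2R^2\Gamma^{2\ell}$. The idealized output thus satisfies the claimed bound without the indicator.

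\emph{Step 3: the two subroutines agree with high probability.}
Let $E$ be the event that, for every $t$, the idealized subroutine makes no replacement in stage $t$ at a draw that is used after stage $t$. Such a draw $\omega$ is independent of stages $1,\dots,t$. Given $\omega$ and the stages before $t$, the $M$ values of $\zeta_t(\omega)$ are i.i.d. By (a) and Chebyshev's inequality, each differs from its mean by more than $2\nu_t$ with probability at most $1/4$. By Hoeffding's inequality, their median does so with probability at most $\exp(-M/8)$. There are at most $qM\ell^3$ pairs $(t,\omega)$, which gives the bound on $\PP(E^c)$.

By \eqref{eq:run} and \eqref{eq:unroll}, the value $\zeta_t(\omega)$ of a run uses earlier corrections only at $\omega$ and at the draws of that run. By induction on $t$, on $E$ the actual and the idealized $d_t$ agree at all draws used after stage $t$. Hence the two outputs agree on $E$.
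\end{proof}

\subsection{The Extrapolated Fit and the Test}

The coordinates of $\varepsilon$ are independent and centered, with variances at most one. For every positive semidefinite operator $T$ and every vector $x$ that are independent of $\varepsilon$, we therefore have
\begin{equation}\label{eq:noise}
\E\ip\varepsilon{T\varepsilon}\le\frac{\E\tr T}n,\qquad \E\ip x\varepsilon^2\le\frac{\E\|x\|^2}n .
\end{equation}

The next lemma is a known type of bound \citep[cf.][]{bach2017}. We derive it from the following inequality \citep[Theorem~7.7.1]{tropp2015}. Let $\Xi_j$ be independent, centered, self-adjoint random matrices with $\lambda_{\max}(\Xi_j)\le1$ and $\sum_j\E\Xi_j^2\preceq V$, and let $v=\|V\|$. Then, for $s\ge\sqrt v+1/3$,
\begin{equation}\label{eq:tropp}
\PP\Bigl\{\lambda_{\max}\Bigl(\sum_j\Xi_j\Bigr)\ge s\Bigr\}\le4\,\frac{\tr V}v\exp\Bigl(-\frac{s^2/2}{v+s/3}\Bigr).
\end{equation}

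\begin{lemma}\label{lem:pilot}
For large $p$ and $\Lambda=60\log p/p$, we have $\|QKQ\|\le\Lambda$ with probability at least $1-8p^{-2}$.
\end{lemma}

\begin{proof}
Let $k=\lceil p/2\rceil$, $\psi_j=(K+\Lambda I)^{-1/2}\phi_{\omega_j}$ and $T=\E\,\psi_j\otimes\psi_j=K(K+\Lambda I)^{-1}$. Then $\|\psi_j\|^2\le1/\Lambda$, $\|T\|\le1$ and $\tr T\le1/\Lambda$. The operators $\Xi_j=T-\psi_j\otimes\psi_j$ satisfy $\lambda_{\max}(\Xi_j)\le1$ and $\E\Xi_j^2\preceq T/\Lambda$.

Let $z$ be a leading unit eigenvector of $T$, and put $V=(k/\Lambda)\{T+(1-\|T\|)z\otimes z\}$. Then $v=k/\Lambda$ and $\tr V/v\le1+1/\Lambda$. For large $p$ we have $\Lambda\le1$ and $k\Lambda\ge30\log p$, so \eqref{eq:tropp} applies with $s=k/2$. It gives $\sum_{j\le k}\Xi_j\preceq(k/2)I$, except with probability at most $4(1+1/\Lambda)\exp(-k\Lambda/10)\le8p^{-2}$.

On this event, $\hat K=k^{-1}\sum_{j\le k}\phi_{\omega_j}\otimes\phi_{\omega_j}$ satisfies $K-\hat K\preceq\frac12(K+\Lambda I)$, that is, $K\preceq2\hat K+\Lambda I$. The claim follows from $Q\hat KQ=0$.
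\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
For large $p$, the choices \eqref{eq:params} give $\ell\ge1$, $qM\ell^2\le\lfloor p/2\rfloor$ and $q\Lambda\ge\ell^{-2}$. Hence $\Gamma\le4\ell^3\le(\log p)^3$ and $\Gamma^{2\ell}\le p^{3/4}$. Moreover, $\lambda=4\Lambda/\{\ell(\ell+1)\}$ lies between two absolute multiples of $1/p_*$. In particular $\lambda\Gamma^{2\ell}\le1$.

The dictionary $(Q\phi_\omega)$ has the operators $\Phi'=Q\Phi$ and $K'=QKQ$. By Assumption~\ref{ass:suff}, $Qm=\Phi'\beta$. Therefore
\begin{equation}\label{eq:decomp}
QY=\Phi'\beta+Q\varepsilon,\qquad \hat m-m=(I-Q)\varepsilon+(g-\Phi'\beta).
\end{equation}
Condition on $S$ and the first $\lceil p/2\rceil$ draws. Then $x$, $Q$ and $\varepsilon$ are fixed, and the other draws are still i.i.d. If $\|K'\|\le\Lambda$, Proposition~\ref{prop:core} applies with $e=Q\varepsilon$. Let $E'$ be the event that $\|K'\|\le\Lambda$ and that the event of the proposition occurs. By Lemma~\ref{lem:pilot} and the choice of $M$, we have $\PP(E'^c)\le(8+\ell)p^{-2}$.

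The projection $I-Q$ has rank at most $2p$, and $\tr K'\le1$. So \eqref{eq:noise} gives
\[
\E\|(I-Q)\varepsilon\|^2\le\frac{2p}n,\qquad \E\ip{Q\varepsilon}{K'(K'+\lambda I)^{-1}Q\varepsilon}\le\frac1{n\lambda}.
\]
Together with \eqref{eq:decomp}, this yields
\[
\E\min\bigl\{1,\ip x{\hat m-m}^2\bigr\}\le\frac{8+\ell}{p^2}+\frac{4p}n+10\lambda R^2+\frac{16}{n\lambda}.
\]
Since $R\ge1$ and $p\le p_*$, the right-hand side is at most $C\rho^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Before truncation, the estimators in \eqref{eq:estimators} satisfy
\begin{align}
\hat\tau-\tau&=\bigl(\ip X\varepsilon-\tau\bigr)-\ip X{\hat m-m},\label{eq:tau}\\
\hat\Delta-\Delta&=\ip{(I-2P)m}\varepsilon-\|P\varepsilon\|^2+\ip Y{\hat m-m}.\notag
\end{align}
The variables $X_i\varepsilon_i$ are independent, with means $\Cov(X_i,Y_i\mid Z^n)$ and variances at most one. Hence $\E(\ip X\varepsilon-\tau)^2\le1/n$. Since $\|(I-2P)m\|=\|m\|\le1$ and $\|\varepsilon\|\le2$, the bounds \eqref{eq:noise} give
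\[
\E\ip{(I-2P)m}\varepsilon^2\le1/n,\qquad \E\|P\varepsilon\|^4\le8p/n .
\]
Truncation does not increase either error, and it bounds both by $2$. The two mean squared error bounds now follow from Theorem~\ref{thm:weak} with $x=X$ and $x=Y$. The statements on T1E and power follow from Markov's inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
By Remark~\ref{rem:reduction}, Corollary~\ref{cor:test} applies with $\rho^2=B^2N/p_*+p_*/n$. The first condition on $p$, together with $p\le N$, implies $\log p/\log N\to1$ and hence $N/p_*\to0$. Also $p_*\le N\log N=o(n)$. Thus $\rho\to0$, and the test that rejects when $|\hat\tau|\ge\sqrt\rho$ is uniformly consistent. The negative statements follow from Theorem~\ref{thm:lower}, because by (i) and (ii), thresholding a uniformly consistent estimator would contradict (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spectrum}]
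Use Remark~\ref{rem:reduction}, and let $Q$ project out $\V$ only. Then $\|QKQ\|\le D/N$. Define $\hat m$ and $\hat\tau$ as before, with the given $\ell$, with $\Lambda=D/N$ and $R=B\sqrt N$, with $M$ the smallest odd integer above $24\log N$, and with $q=\lfloor p/(M\ell^2)\rfloor$. Then
\[
4\lambda R^2\le\frac{16B^2D}{\ell^2},\qquad \Gamma=O\bigl(N^{1/(4\ell)}\sqrt{\log N}\bigr),\qquad \lambda^2R^2\Gamma^{2\ell}=O\bigl(N^{-1/2}(\log N)^\ell\bigr).
\]
The quantities $1/(n\lambda)$, $p/n$ and $qM\ell^3\exp(-M/8)$ tend to zero. The claim follows from Proposition~\ref{prop:core}, the displays \eqref{eq:noise}, \eqref{eq:decomp} and \eqref{eq:tau}, and Minkowski's inequality.
\end{proof}

\subsection{The Lower Bound}

We need two distributions with many equal moments, of which only one charges zero. The use of square nodes follows \citet{spalek2008}. The three additional nodes keep the second moments bounded.

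\begin{lemma}\label{lem:moments}
There is an absolute constant $C_0\ge1$ such that, for every $J\ge3$, there are distributions $\pi_0$ and $\pi_1$ on $\{0,\dots,J^2\}$ with the following properties. Their moments agree up to order $J$, their second moments are at most $C_0$, and they satisfy $\pi_0(0)=0$ and $\pi_1(0)\ge1/C_0$.
\end{lemma}

\begin{proof}
Let $\mathcal N=\{0,2,3,5\}\cup\{j^2:1\le j\le J\}$, and put $w(x)=\prod_{x'\in\mathcal N\setminus\{x\}}(x-x')^{-1}$ for $x\in\mathcal N$. These are the weights of a divided difference, so $\sum_xw(x)x^r=0$ for $0\le r\le J$. For $x\ne0$,
\[
\frac{|w(x)|}{|w(0)|}=\prod_{x'\in\mathcal N\setminus\{0,x\}}\frac{x'}{|x-x'|}.
\]
For $x\in\{2,3,5\}$, this is bounded uniformly in $J$, because $\prod_{i\ge1}i^2/|i^2-x|$ converges. For $x=j^2$, the square nodes contribute the factor $2(J!)^2/\{(J-j)!(J+j)!\}\le2$. The other nodes contribute $30/|(j^2-2)(j^2-3)(j^2-5)|=O(j^{-6})$. Hence $\sum_x(1+x^2)|w(x)|\le C_0|w(0)|$ for an absolute $C_0$.

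The positive and negative parts of $w$ have the same mass, which lies between $|w(0)|$ and $C_0|w(0)|$. Normalize both parts. Let $\pi_1$ be the one that charges zero, and let $\pi_0$ be the other.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All $o(1)$ terms below depend only on $N$. Put
\[
J=\lceil2\log N\rceil,\qquad t=\frac1{16J},\qquad H=\Bigl\lfloor\frac N{4C_0}\Bigr\rfloor,\qquad a=\min(B,1)\sqrt{\frac H{2N}} .
\]

\emph{Step 1: the models.}
Split the rows into groups $I_1,\dots,I_H$ with sizes between $n/(2H)$ and $2n/H$. A model is indexed by signs $s\in\{-1,1\}^n$ and nonnegative integers $k_1,\dots,k_H$ with $\sum_hk_h\le N/2$. The texts are $Z_i=(i,s_i)$. For each $h$, the dictionary contains $k_h$ copies of
\[
f_h(Z_i)=\sqrt{H/2}\;s_i\mathbf 1\{i\in I_h\},
\]
and its remaining $N-\sum_hk_h$ coordinates are zero. Note that $\|f_h\|\le1$.

For $i\in I_h$, let $X_i=s_i$ if $k_h\ge1$, and let $X_i$ be an independent fair sign if $k_h=0$. In both cases, let $Y_i\in\{-1,1\}$ have conditional mean $aX_i$ given $X_i$ and $Z^n$. Then $m=a\sqrt{2/H}\sum_{h:k_h\ge1}f_h$. Giving each copy of $f_h$ the coefficient $a\sqrt{2/H}/k_h\le B/\sqrt N$ shows that Assumption~\ref{ass:finite} holds.

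Let $\mathcal M_0$ consist of the models in which all $k_h\ge1$. Let $\mathcal M_1$ consist of those in which at least $H/(2C_0)$ of the $k_h$ vanish. In $\mathcal M_0$, each $X_i$ is a function of $Z_i$, so $H_0$ holds. In general, $\tau$ equals $a$ times the share of rows in groups with $k_h=0$. Hence $\tau\ge a/(4C_0)$ in $\mathcal M_1$, which proves (i).

Likewise, $\Delta$ equals $a^2$ times the share of rows in groups that have $k_h\ge1$ and no sampled copy of $f_h$. It is at least $a^2(1-2p/H)$ in $\mathcal M_0$ and at most $a^2\{1-1/(4C_0)\}$ in $\mathcal M_1$. Since $p/H\to0$, this proves (ii).

\emph{Step 2: the priors.}
For $j\in\{0,1\}$, draw $s$ uniformly and draw $k_1,\dots,k_H$ i.i.d.\ from $\pi_j$ of Lemma~\ref{lem:moments}. The common mean $\kappa$ of $\pi_0$ and $\pi_1$ is at most $C_0$, so $H\kappa\le N/4$. Also $\Var(\sum_hk_h)\le C_0H$. By Chebyshev's inequality, $(s,k)$ defines a member of $\mathcal M_j$ with probability $1-o(1)$. Let $\Pi_j$ be the law of $(s,k)$ conditional on this event. For (iii), it suffices to show that the laws of the embedded sample under $\Pi_0$ and $\Pi_1$ are within $o(1)$ in total variation.

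\emph{Step 3: reduction to counts.}
Say that a coordinate has type $h$ if it is a copy of $f_h$, and type $0$ if it is zero. Fix $k$ and average over $s$. The pairs $(X_i,Y_i)$ are then i.i.d.\ with a law that does not depend on $k$, and they are independent of the sampled types. A sampled coordinate of type $h\ge1$ equals $\sqrt{H/2}\,X_i\mathbf 1\{i\in I_h\}$. The embedded sample can thus be generated from the list of sampled types without knowing $k$.

Now include each of the $N$ coordinates independently with probability $t$, and let $n_0,\dots,n_H$ count the included coordinates of each type. For large $N$ we have $Nt\ge N/(48\log N)\ge2p$, and $Nt\to\infty$. So at least $p$ coordinates are included with probability $1-o(1)$. On this event, choosing $p$ of them in random order reproduces the list of sampled types. It therefore suffices to compare the two laws of $(n_0,\dots,n_H)$.

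\emph{Step 4: the zero coordinates.}
Given $k$, the counts are independent, with $n_h\sim\Bin(k_h,t)$ and $n_0\sim\Bin(N-\sum_hk_h,t)$. By unimodality, the total variation distance between $\Bin(r,t)$ and $\Bin(r+1,t)$ is $t$ times the largest atom of $\Bin(r,t)$. For $r\ge N/2$, this is $O(\sqrt{t/N})$. Moreover $\E|\sum_hk_h-\lfloor H\kappa\rfloor|=O(\sqrt N)$ under $\Pi_j$. Replacing $n_0$ by an independent $\Bin(N-\lfloor H\kappa\rfloor,t)$ variable therefore changes each law by $O(\sqrt t)=o(1)$.

Removing the conditioning in $\Pi_j$ costs another $o(1)$. After these changes, $n_0$ has the same law for both $j$. It is independent of $n_1,\dots,n_H$, which are i.i.d.\ mixtures of binomial distributions.

\emph{Step 5: moment matching.}
Expanding $(1-t)^{k_1-i}$ gives
\[
\PP(n_1=i)=\sum_{r\ge i}(-1)^{r-i}\binom rit^r\,\E\binom{k_1}r .
\]
The expectations under $\pi_0$ and $\pi_1$ agree for $r\le J$. For $r>J$, they differ by at most $J^{2r}/r!$. Using $r!\ge(r/\mathrm e)^r$, the $\ell_1$ distance between the two laws of $n_1$ is at most
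\[
\sum_{r>J}\frac{(2tJ^2)^r}{r!}\le\sum_{r>J}(2\mathrm etJ)^r=\sum_{r>J}(\mathrm e/8)^r\le\mathrm e^{-J}\le N^{-2}.
\]
The two product laws are thus within $HN^{-2}\le1/N$ of each other, which proves (iii).
\end{proof}

\end{document}
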